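\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,noline,noend,linesnumbered]{algorithm2e}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{inftheorem}{Informal Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\fav}{\mathrm{top}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Gin}{G_{\mathrm{in}}}

\title{\bf A Short Proof of the Optimal Metric Distortion\\ for Matching on the Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit one-sided matching on the line: $n$ agents and $n$ items occupy unknown
distinct points, and they must be matched using only each agent's ranking of the items
by distance. Filos-Ratsikas, Gkatzelis, Latifian, Rewinski, and Voudouris (IJCAI 2025)
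showed that a deterministic algorithm can approximate the minimum sum of the $k$ largest
distances within a factor of $3$, for all $k$ at once, and that no smaller constant is
achievable for all $n$, even with randomization. We give a short, self-contained proof of
this theorem. Our algorithm orders the items around a single pivot by concatenating parts
of two rankings. In the analysis, one telescoping sum replaces the reduction to a canonical
matching on which the earlier proofs rely.
\end{abstract}

\section{Introduction}

Assigning items to agents according to their preferences is a basic task in social choice
\citep{HZ79}. Agents can usually rank the items more easily than they can attach numbers to
them, so many matching algorithms are \emph{ordinal}: their input consists of rankings
alone. The \emph{distortion} of such an algorithm is its worst-case approximation ratio
with respect to the numerical values behind the rankings \citep{PR06}. In the \emph{metric}
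version of this framework, those values are distances in an unknown metric space
\citep{ABEPS18}.

The study of metric distortion for matching began with \citet{CFFHT24}. For the total cost
in general metrics, \citet{ACR23} proved a lower bound of $\Omega(\log n)$, and
\citet{CHHHR26} recently gave a randomized algorithm with distortion $O(n^{\log_4 3})$.
The line is much better understood. \citet{FGLRV25} proved that their algorithm OrderMatch
has distortion $3$ for every \emph{$k$-centrum cost}, that is, for the sum of the $k$
largest distances, and that the constant $3$ is optimal.

On the line, it is optimal to match agents and items from left to right. An ordinal
algorithm faces two obstacles in doing so: it cannot order agents who report the same
ranking, and it cannot tell on which side a distant item lies. The difficulty is to pay for
both kinds of error within a single factor of $3$. \citet{FGLRV25} first recover the order
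of the central items through an algorithm of \citet{EF14}. They then encode the output as a
permutation graph and rewire it iteratively into a canonical form, a reduction supported by
five lemmas. Finally, they bound the edges of the resulting graph in four cases.
\citet{HR26} prove the same bound for a larger family of matchings. They recover the order
directly, but they too pass to a canonical matching (their Proposition~6) and then treat
four cases. Can the output be bounded without transforming it first?

\subsection{Our Contribution}

We show that it can, and obtain a new proof of the main theorem of \citet{FGLRV25}.

\begin{inftheorem}
Consider one-sided matching on the line with $n\ge2$ agents, where the items have distinct
locations or, more generally, all agents rank co-located items in the same order. One
deterministic ordinal algorithm has distortion at most $3$ for all $k$-centrum costs
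simultaneously. For each $k$, every deterministic ordinal algorithm has distortion at least
$3$, and every randomized one has distortion at least $3-2/n$.
\end{inftheorem}

The upper bound has three short steps.
\begin{enumerate}
\item Parts of two rankings give a list of the items that is sorted by location, except
that the $s$ leftmost items may appear too late, for some unknown $s$
(Lemma~\ref{lem:list}).
\item By the triangle inequality, the algorithm pays at most twice the optimum, plus the
cost of sending each agent to the favorite item of the agent $s$ places after her
(Lemma~\ref{lem:pair}).
\item This shift costs at most the optimum. At most $s$ agents cross each gap between
consecutive favorites, and by convexity a crossing is most expensive for the leftmost
agents. The $s$ leftmost agents already pay enough in the optimum to cross all the gaps to
their right (Lemma~\ref{lem:shift}).
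\end{enumerate}
The last step only counts the agents who cross a gap and ignores who they are. For this
reason, errors in the order of the agents need no separate treatment. The proof uses no
external order-recovery procedure, no permutation graph, and no canonical matching. Its
only exchange argument is the textbook one for the optimality of the sorted matching.
The same analysis also applies to OrderMatch itself (Remark~\ref{rem:ordermatch}). We do
not reprove the bound of \citet{HR26} for their larger family.

\subsection{Further Related Work}

Several ingredients come from earlier work. \citet{AZ21} used an agent's favorite item as a
proxy for her location to obtain distortion $3$ when the item locations are known; see
\citet{GKRSV26} for refinements with richer information. From \citet{FGLRV25} we take the
plan of sorting agents by their favorites and matching two lists, the three-step triangle
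inequality through an item's optimal partner, and the lower bound argument. Our set $L$ is
a one-pivot version of the set of inner items as defined by \citet{HR26}. Other procedures
for ordering alternatives on a line appear in \citet{BKSS24} and \citet{BCCGHMS24}.
Expressing a sum of $k$ largest values through a threshold is a standard device
\citep{OT03,CS19}. What we add is the one-pivot list and the gap-by-gap analysis of the
shift.

\section{Preliminaries}

Let $A$ be a set of $n\ge2$ \emph{agents} and $G$ a set of $n$ \emph{items}, all located on
the real line, and let $[n]=\{1,\dots,n\}$. The name of an agent or item also stands for
its location, and $d(x,y)=|x-y|$. Each agent $a$ has a strict ranking $\succ_a$ of $G$ in
which $g\succ_a g'$ implies $d(a,g)\le d(a,g')$. Her first choice $\fav(a)$ is her
\emph{favorite}, and $G_+=\{\fav(a):a\in A\}$. We assume that items sharing a location are
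ranked in the same order by all agents; other ties may be broken arbitrarily. This covers
the model of \citet{FGLRV25}, in which locations are distinct, as well as the relaxation
that they mention.

The \emph{$k$-centrum cost} $\SC_k(M)$ of a matching (a bijection $M:A\to G$) is the sum of
the $k$ largest distances $d(a,M(a))$, and $\OPT_k=\min_M\SC_k(M)$. An ordinal algorithm
sees only the rankings. Its \emph{distortion} for $\SC_k$ is the least $\alpha$ such that
its (expected) cost is at most $\alpha\cdot\OPT_k$ on every instance.

\subsection{The sorted matching and truncated distances}

Given a threshold $\tau\ge0$, define the \emph{truncated distance}
\[
  D(x,y)=\max\{d(x,y)-\tau,\,0\}.
\]
It is a nondecreasing function of $d(x,y)$, and $d(x,y)\le\tau+D(x,y)$. It is also a convex
function of $y-x$. Since convex functions have nondecreasing increments,
\begin{equation}\label{eq:convex}
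  \text{if } y\le y', \text{ then } D(x,y')-D(x,y) \text{ is nonincreasing in } x.
\end{equation}
We use the classical optimality of the sorted matching in the following form.

\begin{lemma}\label{lem:opt}
Number the agents $a_1\le\dots\le a_n$ and the items $g_1\le\dots\le g_n$. For each
$k\in[n]$ there is a threshold $\tau\ge0$ such that
$k\tau+\sum_{j=1}^n D(a_j,g_j)\le\OPT_k$.
\end{lemma}

\begin{proof}
Let $N$ minimize $\SC_k$, and let $\tau$ be its $k$-th largest distance. Then
$\OPT_k=k\tau+\sum_a D(a,N(a))$. If $N(a_i)=g_{j'}$ and $N(a_{i'})=g_j$ with $i<i'$ and
$j<j'$, then exchanging the two items reduces the number of inversions and, by
\eqref{eq:convex}, does not increase the sum. Repeating this leads to the matching
$a_j\mapsto g_j$.
\end{proof}

\subsection{Structural properties}\label{sec:structure}

We need two elementary facts about the line. First, for every agent $a$ and points
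$x\le y\le z$,
\begin{equation}\label{eq:between}
  d(a,y)\le\max\{d(a,x),d(a,z)\},\quad\text{with strict inequality if } x<y<z.
\end{equation}
Second, if $a<a'$ then $\fav(a)\le\fav(a')$. Otherwise, the midpoint $\mu$ of the two
favorites would satisfy $a'\le\mu\le a$.

\section{A short route to the optimal distortion of $3$}

We begin with the lower bound, and then give the algorithm and its analysis.

\subsection{Distortion lower bound}

This part follows \citet{FGLRV25} and is included for completeness. We have adjusted their
instances so that all locations are distinct.

\begin{theorem}\label{thm:lower}
For every $n\ge2$ and $k\in[n]$, the distortion for $\SC_k$ is at least $3$ for every
deterministic ordinal algorithm and at least $3-2/n$ for every randomized one.
\end{theorem}

\begin{proof}
Let all agents report $g_1\succ\dots\succ g_n$. Put $g^*=g_1$ if $k=1$, and $g^*=g_n$
otherwise. Some agent $a$ receives $g^*$ with probability $\rho\le1/n$, and we can take
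$\rho=0$ if the algorithm is deterministic. For $0<\varepsilon<1$, the following locations
agree with the rankings.
\begin{itemize}
\item If $k=1$, let $g_1=0$, $g_j=2+j\varepsilon$ for $j>1$, and $a=-1$. Place the other
agents at distinct points of $(1-\varepsilon,1)$.
\item If $k\ge2$, let $g_j=-j\varepsilon$ for $j<n$, $g_n=2+n\varepsilon$, and $a=1$. Place
the other agents at distinct points of $(0,\varepsilon)$.
\end{itemize}
A matching that gives $g^*$ to $a$ costs between $1$ and $1+n^2\varepsilon$. Every other
matching costs at least $3$: for $k=1$ agent $a$ pays at least $3$, and for $k\ge2$ she
pays at least $1$ while the recipient of $g_n$ pays at least $2$. The distortion is thus at
least $(3-2\rho)/(1+n^2\varepsilon)$. Let $\varepsilon\to0$.
\end{proof}

\subsection{A matching algorithm with one pivot}

Algorithm~\ref{alg} chooses an extreme favorite $p$ as its \emph{pivot}, builds a list of
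items and a list of agents, and matches the two lists in order. It runs in time $O(n^2)$,
which is linear in the size of its input. All free choices may be resolved by any fixed
rule.

\begin{algorithm}[ht]
\caption{PivotMatch}\label{alg}
\DontPrintSemicolon
\KwIn{The rankings $(\succ_a)_{a\in A}$}
\KwOut{A matching $M$}
Take any agent $u$. Let $p$ be the item of $G_+$ that $u$ ranks lowest, and let $v$ be any
agent with $\fav(v)=p$.\;
Let $L$ be the set of items that at least one agent prefers to $p$.\;
List the items: first $L$, from $v$'s worst to $v$'s best; then $G\setminus L$, from $u$'s
best to $u$'s worst.\;
List the agents as $b_1,\dots,b_n$, in the order in which their favorites appear in the
item list, breaking ties arbitrarily.\;
For each $i\in[n]$, let $M(b_i)$ be the $i$-th item of the list.\;
\end{algorithm}

\subsection{Analysis of PivotMatch}

\begin{theorem}\label{thm:upper}
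On every line instance in which all agents rank co-located items in the same order, the
output $M$ of PivotMatch satisfies $\SC_k(M)\le3\cdot\OPT_k$ for all $k\in[n]$.
\end{theorem}

Reflecting the line if necessary, assume that $u\le p$. Then no favorite lies strictly to
the right of $p$, because $u$ would rank it below $p$. Call an item $g$ \emph{stray} if
$g<p$ and $g\notin L$, and let $s$ be the number of stray items. No favorite is stray,
since $G_+\subseteq L\cup\{p\}$.

\begin{lemma}\label{lem:list}
Every stray item lies weakly to the left of every non-stray item, and the non-stray items
appear in the item list in left-to-right order.
\end{lemma}

\begin{proof}
We first show that $L$ lies strictly to the left of $p$. Let $g\succ_a p$. As $p$ is a
favorite, every agent ranks it first among the items at its location. So neither $g$ nor
$\fav(a)$ is at that location, and in particular $\fav(a)<p$. If $g>p$, then
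\eqref{eq:between} gives $d(a,p)<d(a,g)$, a contradiction. Hence $g<p$.

Now consider items $g<g'<p$. If $g\succ_a p$, then \eqref{eq:between} gives
$d(a,g')<d(a,p)$, so $g\in L$ implies $g'\in L$. Thus the stray items lie weakly to the
left of $L$. Since $\fav(v)=p$, \eqref{eq:between} also gives $d(v,g')<d(v,g)$, so $L$ is
listed from left to right. The remaining non-stray items are those in $[p,\infty)$. They
come after $L$ in the list, and they are listed from left to right because $u\le p$.
\end{proof}

We can therefore number the items $g_1\le\dots\le g_n$ so that $g_1,\dots,g_s$ are the
stray ones and $g_{s+1},\dots,g_n$ appear in the list in this order. By
Section~\ref{sec:structure}, we can number the agents $a_1\le\dots\le a_n$ so that the
locations $t_j$ of their favorites satisfy $t_1\le\dots\le t_n=p$. Set $t_j=p$ for $j>n$.
Since no favorite is stray, the list $b_1,\dots,b_n$ is also sorted by the locations of the
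favorites. Moreover, nobody prefers a stray item to $p$. In summary,
\begin{equation}\label{eq:facts}
  \fav(b_i)\text{ is at } t_i \text{ for all } i\in[n],
  \qquad\text{and}\qquad
  d(a_j,p)\le d(a_j,g_j)\text{ for all } j\le s.
\end{equation}

\begin{lemma}\label{lem:pair}
If $M(b_i)=g_j$, then $d(b_i,g_j)\le d(b_i,t_{i+s})+2\,d(a_j,g_j)$.
\end{lemma}

\begin{proof}
By the triangle inequality along $b_i,z,a_j,g_j$, it suffices to find a point $z$ with
\[
  d(b_i,z)\le d(b_i,t_{i+s})\qquad\text{and}\qquad d(a_j,z)\le d(a_j,g_j).
\]
As $\fav(b_i)$ is at $t_i$, the first inequality holds for all $z\in[t_i,t_{i+s}]$ by
\eqref{eq:between}.

If $j>s$, then $g_j$ is preceded in the list by $j-s-1$ non-stray items and at most $s$
stray ones, so $i\le j\le i+s$. Take $z=t_j$, the location of the favorite of $a_j$.
If $j\le s$, take $z=t_i$. Then $g_j\le z\le p$, and the second inequality follows from
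\eqref{eq:between} and \eqref{eq:facts}.
\end{proof}

The key step is to bound the cost of sending each $b_i$ to $t_{i+s}$.

\begin{lemma}\label{lem:shift}
For every threshold $\tau\ge0$, we have
$\sum_{i=1}^n D(b_i,t_{i+s})\le\sum_{j=1}^n D(a_j,g_j)$.
\end{lemma}

\begin{proof}
For $m\in[n-1]$, let $\delta_m(x)=D(x,t_{m+1})-D(x,t_m)$. This is the change in the
truncated cost of an agent at $x$ when her destination crosses the gap from $t_m$ to
$t_{m+1}$. By \eqref{eq:convex}, $\delta_m$ is nonincreasing, so its sum over any $r$
agents is at most its sum over $a_1,\dots,a_r$. The move from $t_i$ to $t_{i+s}$ crosses
gap $m$ exactly when $m-s<i\le m$, which holds for $\min\{m,s\}$ indices $i\in[n]$.
Telescoping twice, we get
\begin{align*}
\sum_{i=1}^n\bigl(D(b_i,t_{i+s})-D(b_i,t_i)\bigr)
  &=\sum_{m=1}^{n-1}\ \sum_{\substack{i\in[n]\\ m-s<i\le m}}\delta_m(b_i)\\
  &\le\sum_{m=1}^{n-1}\ \sum_{j=1}^{\min\{m,s\}}\delta_m(a_j)
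   \;=\;\sum_{j=1}^{s}\bigl(D(a_j,p)-D(a_j,t_j)\bigr).
\end{align*}
The sums $\sum_{i=1}^n D(b_i,t_i)$ and $\sum_{j=1}^n D(a_j,t_j)$ both equal
$\sum_{a\in A}D(a,\fav(a))$. Adding this quantity to both sides gives
\[
  \sum_{i=1}^n D(b_i,t_{i+s})\le\sum_{j=1}^{s}D(a_j,p)+\sum_{j=s+1}^{n}D(a_j,t_j).
\]
The term of $a_j$ on the right is at most $D(a_j,g_j)$. For $j\le s$ this follows from
\eqref{eq:facts}, and for $j>s$ it holds because her favorite is at $t_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $k$ and take $\tau$ from Lemma~\ref{lem:opt}. Since $d\le\tau+D$,
Lemma~\ref{lem:pair} bounds the length of each matched pair $(b_i,g_j)$ by
$3\tau+D(b_i,t_{i+s})+2D(a_j,g_j)$. Sum this over the $k$ longest pairs of $M$. Each $i$ and
each $j$ occurs at most once and $D\ge0$, so Lemmas~\ref{lem:shift} and~\ref{lem:opt} give
\begin{align*}
  \SC_k(M)&\le3k\tau+\sum_{i=1}^n D(b_i,t_{i+s})+2\sum_{j=1}^n D(a_j,g_j)\\
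  &\le3\Bigl(k\tau+\sum_{j=1}^n D(a_j,g_j)\Bigr)\le3\cdot\OPT_k.\qedhere
\end{align*}
\end{proof}

This completes the proof of the main theorem. The following remark shows that the analysis
does not depend on the change of algorithm.

\begin{remark}[OrderMatch]\label{rem:ordermatch}
Let all locations be distinct, number the agents and items from left to right, and put
$p=t_n$. The algorithm of \citet{FGLRV25} chooses agents $a,a'$ with favorites $t_1,t_n$ so
that
\[
  \Gin=\{g: g\succ_a t_n\text{ or }g\succ_{a'}t_1\}
\]
is as large as possible. Up to reflection, it lists $\Gin$ from left to right, appends the
other items in any order, and then proceeds as in the last two lines of
Algorithm~\ref{alg}.

If anyone prefers $g$ to $t_n$, then $g<t_n$ as in Lemma~\ref{lem:list}, so $a_1$ also
prefers $g$ to $t_n$. The symmetric statement holds for $t_1$ and $a_n$. By maximality,
$\Gin$ is therefore the set of all items that someone prefers to $t_1$ or to $t_n$. Hence
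\eqref{eq:between} gives
\[
  d(a_j,t_i)\le d(a_j,g_j)\quad\text{for all $i$ and all $g_j\notin\Gin$.}
\]
If $t_1=t_n$, then $\Gin$ is empty and we set $s=0$. Otherwise, by \eqref{eq:between},
$\Gin$ is a block of consecutive items that contains $t_1$ and $t_n$, and we let $s$ be the
number of items to its left. In both cases \eqref{eq:facts} holds, and $M(b_i)=g_{i+s}$ for
$i\le|\Gin|$. Lemma~\ref{lem:pair} follows by taking $z=t_j$ if $g_j\in\Gin$ and $z=t_i$
otherwise. Lemma~\ref{lem:shift} and the final summation are unchanged, so OrderMatch also
has distortion at most $3$ for every $k$.
\end{remark}

\section{Conclusion and Future Directions}

The optimal distortion on the line follows from the triangle inequality and one convexity
argument: misplacing $s$ distant items sends at most $s$ agents across each gap between
favorites, and the optimal partners of those items can pay for all the crossings. The
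argument uses the linear order in an essential way, and constant distortion is already
impossible on general trees \citep{ACR23}. It would be interesting to know whether counting
crossings gives good bounds on a circle, or on trees with few leaves.

\begin{thebibliography}{99}

\bibitem[Anari et~al.(2023)]{ACR23}
N.~Anari, M.~Charikar, and P.~Ramakrishnan.
Distortion in metric matching problems with ordinal preferences.
In \emph{Proceedings of EC}, 2023.

\bibitem[Anshelevich et~al.(2018)]{ABEPS18}
E.~Anshelevich, O.~Bhardwaj, E.~Elkind, J.~Postl, and P.~Skowron.
Approximating optimal social choice under metric preferences.
\emph{Artificial Intelligence}, 264, 2018.

\bibitem[Anshelevich and Zhu(2021)]{AZ21}
E.~Anshelevich and W.~Zhu.
Ordinal approximation for social choice, matching, and facility location problems given
candidate positions.
\emph{ACM Transactions on Economics and Computation}, 2021. arXiv:1805.03103.

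\bibitem[Babashah et~al.(2024)]{BKSS24}
N.~Babashah, H.~Karimi, M.~Seddighin, and G.~Shahkarami.
Distortion of multi-winner elections on the line metric: The polar comparison rule.
arXiv:2411.13720, 2024.

\bibitem[Banihashem et~al.(2024)]{BCCGHMS24}
K.~Banihashem, D.~Chakraborty, S.~Chashm Jahan, I.~Gholami, M.~Hajiaghayi, M.~Mahdavi, and
M.~Springer.
Bi-criteria metric distortion.
arXiv:2412.10671, 2024.

\bibitem[Caragiannis et~al.(2024)]{CFFHT24}
I.~Caragiannis, A.~Filos-Ratsikas, S.~K.~S. Frederiksen, K.~A. Hansen, and Z.~Tan.
Truthful facility assignment with resource augmentation: An exact analysis of serial
dictatorship.
\emph{Mathematical Programming}, 2024. Conference version in 2016.

\bibitem[Chakrabarty and Swamy(2019)]{CS19}
D.~Chakrabarty and C.~Swamy.
Approximation algorithms for minimum norm and ordered optimization problems.
In \emph{Proceedings of STOC}, 2019. arXiv:1811.05022.

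\bibitem[Charikar et~al.(2026)]{CHHHR26}
M.~Charikar, A.~Haqi, J.~Hastings, Y.~Huang, and P.~Ramakrishnan.
Sublinear metric distortion for matching.
arXiv:2611.05777, 2026.

\bibitem[Elkind and Faliszewski(2014)]{EF14}
E.~Elkind and P.~Faliszewski.
Recognizing 1-Euclidean preferences: An alternative approach.
In \emph{Proceedings of SAGT}, 2014.

\bibitem[Filos-Ratsikas et~al.(2025)]{FGLRV25}
A.~Filos-Ratsikas, V.~Gkatzelis, M.~Latifian, E.~Rewinski, and A.~A. Voudouris.
Optimal metric distortion for matching on the line.
In \emph{Proceedings of IJCAI}, pages 3857--3865, 2025. arXiv:2502.00149.

\bibitem[Gkatzelis et~al.(2026)]{GKRSV26}
V.~Gkatzelis, H.~Karimi, E.~Rewinski, M.~Shamsipour, and A.~A. Voudouris.
Metric facility assignment with partial information.
arXiv:2606.05905, 2026.

\bibitem[Hastings and Richter(2026)]{HR26}
J.~Hastings and M.~Richter.
Optimal metric distortion for learning-augmented matching on the line.
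arXiv:2607.09038, 2026.

\bibitem[Hylland and Zeckhauser(1979)]{HZ79}
A.~Hylland and R.~Zeckhauser.
The efficient allocation of individuals to positions.
\emph{Journal of Political Economy}, 87(2), 1979.

\bibitem[Ogryczak and Tamir(2003)]{OT03}
W.~Ogryczak and A.~Tamir.
Minimizing the sum of the $k$ largest functions in linear time.
\emph{Information Processing Letters}, 85(3), 2003.

\bibitem[Procaccia and Rosenschein(2006)]{PR06}
A.~D. Procaccia and J.~S. Rosenschein.
The distortion of cardinal preferences in voting.
In \emph{Proceedings of Cooperative Information Agents}, 2006.

\end{thebibliography}

\end{document}
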